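# Demand Side Management with General Appliances: When Is There an Efficiency and Fairness Tradeoff?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a billing mechanism that sees only metered loads, and recovers the system cost exactly, can be both socially optimal and fair. Optimal means that equilibria exist and all minimize the system cost. Fair means that bills are close to proportional to externalities. We consider $N$ consumers of comparable size, a fixed horizon, continuous bills and a smooth, increasing, strongly convex cost. The answer depends on the directions in which appliances can shift load. If these belong to a known finite set, then for every such cost an optimal mechanism has fairness index $O(1/N)$, an order that cannot be improved in general. If they include an analytic arc, as for heating with a private loss rate, then under a transversality condition and for almost every small perturbation of an analytic cost, every optimal mechanism has worst-case index bounded away from zero. Among semialgebraic families of load shifts, the tradeoff thus vanishes for all costs exactly for the finite families. When all directions are allowed, we describe the exceptional analytic costs by a necessary condition and a sufficient one, which differ by a nowhere dense set of loads. For power costs, the tradeoff then vanishes if and only if the exponent is rational.

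## I. Introduction

In a Demand Side Management (DSM) program, bills have two roles. They steer flexible consumption towards cheap hours, and they divide the system cost among consumers whose constraints are private.

The daily proportional billing of Mohsenian-Rad *et al.* [1] fulfils the first role, since its equilibria are socially optimal. However, it charges peak and off-peak energy alike. Baharlouei *et al.* [2], [3] measure this defect by a fairness index based on externalities, and advocate hourly proportional billing. Jacquot, Beaude, Gaubert and Oudjane [4], [5] prove that the hourly game has a unique equilibrium and bound its price of anarchy. In their simulations, hourly billing is fairer and slightly inefficient. Other designs give up budget balance [6], or aim at approximate [7] or asymptotic [8] optimality.

These works study particular mechanisms. They leave open whether the tradeoff of [4] belongs to the problem itself. We study this question over all continuous, budget-balanced mechanisms based on metered loads, for many consumers of comparable size and a smooth, increasing, strongly convex cost. We obtain three results.

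First, suppose that appliances shift load along finitely many known directions, as in [1], [4]. Then for every such cost and every large $N$, there is a mechanism under which each best response minimizes the system cost, and each equilibrium bill is within a factor $1+O(1/N)$ of the fair bill (Thm. 1).

Next, one private continuous parameter in an appliance can change this completely. Under a rigidity condition, the marginal bills of all consumers must add up to the marginal system cost. The average consumer then has almost no influence on her own bill, and unfairness does not vanish as $N$ grows (Thm. 2). Rigidity is generic for analytic costs and a transversal analytic arc of directions (Thm. 3). This characterizes the semialgebraic families of load shifts that are free of the tradeoff (Cor. 1).

Last, some costs escape the impossibility whatever the appliances: those whose level sets are regular zero sets of a smooth family of exponential polynomials. For analytic costs and unrestricted directions, this condition is also necessary on a dense open set (Thm. 4).

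The closest earlier result is due to Moulin [9]. For one good and private concave utilities, he shows that efficient cost sharing can be budget balanced only for polynomial costs of degree less than $N$; see [10] for recent work on his rule. Generic impossibility theorems for dominant strategy mechanisms were proved by Walker [11] and by Hurwicz and Walker [12]. These results concern agents with private valuations. In the DSM game, consumers have only private constraints, so a bill needs only to rank schedules correctly. Efficiency and budget balance are then always compatible, and the difficulty is fairness.

We borrow two devices. One is to balance a budget by giving each monomial to an agent who does not appear in it [13], [14]. The other is the inclusion–exclusion formula behind the residual rule of [9]. To our knowledge, the use of the Malgrange preparation theorem to go beyond polynomial costs is new, as is the rigidity theorem.

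Section II describes the game and Section III the two criteria. Sections IV, V and VI contain the three results in turn.

## II. Consumption Game with General Appliances

### A. Constraints and shift directions

There are $H\ge2$ time periods and $N$ consumers. Fix a compact convex set $Z\subset\mathbb R_+^H\setminus\{0\}$ with nonempty interior. Consumer $n$ has a load $\ell_n\in Z/N$, so the aggregated load $L=\sum_n\ell_n$ lies in $Z$. For instance, $Z$ may express a subscribed power and a minimal daily consumption. We write $\ell_S=\sum_{n\in S}\ell_n$, and $\ell_{-n}$ for the list of the loads of the consumers other than $n$.

Let $D\subset\mathbb R^H$ be a union of lines through the origin, the *shift directions*. We call $D$ *finite* if it has finitely many lines. A *population* is a list of nonempty polytopes $X_n\subset Z/N$ whose edges are parallel to lines of $D$. Points and segments are allowed. The provider knows $D$ but not the sets $X_n$. Three examples are useful.

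1. In [1], [4], each appliance has a fixed daily energy and hourly bounds. The set $X_n$ is a Minkowski sum of polytopes with edges parallel to the vectors $e_h-e_k$, so $D$ is finite.
2. More generally, $D$ is finite for any linear appliance model with a known constraint matrix and a private right-hand side. This covers ramp limits, and storage or heating with known loss rates.
3. Suppose that a consumer can use $\theta$ more units in period 1 to save one unit in period 2, where $\theta$ is private and lies in an open interval $J\subset(0,\infty)$. Then $D$ contains
$$D_J=\bigcup_{\theta\in J}\mathbb R\,(\theta e_1-e_2).$$

### B. System cost and bills

A cost $C$ is *admissible* if it is $C^\infty$ with positive definite Hessian near the convex hull of $Z\cup\{0\}$, and if $C$ and its first partial derivatives are positive on $Z$. The quadratic costs of [4], with positive coefficients, are admissible. We do not assume that $C$ is a sum of hourly costs.

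**Definition 1.** *Billing mechanism.* A mechanism is a continuous map $b:(Z/N)^N\to\mathbb R^N$ such that $\sum_nb_n(\ell)=C(L)$ at every profile. It may depend on $C$, $D$, $Z$ and $N$.

Consumer $n$ minimizes $b_n(\cdot,\ell_{-n})$ over $X_n$. We write $\partial_d$ for the derivative in $L$ along $d$, and $\partial_{n,d}$ for the derivative in $\ell_n$ along $d$. Throughout, $C$ is admissible. Constants in $O(\cdot)$, and the meaning of "large $N$", may depend on $H$, $Z$, $C$ and $D$, but never on the population.

## III. Measuring the Tradeoff

### A. Efficiency and best responses

**Definition 2.** *Optimal mechanism.* A mechanism is optimal if, for every population, a Nash equilibrium exists and every Nash equilibrium minimizes $C$ over $\prod_nX_n$.

The equal split $b_n=C/N$ is always optimal.

**Lemma 1.**

(i) *Suppose that $b$ is $C^1$ and that $\partial_{n,d}b_n(\ell)$ has the sign of $\partial_dC(L)$ for all $n$, $\ell$ and $d\in D$. Then the best response of each consumer is the unique minimizer of $C$ over her constraint set, and $b$ is optimal.*

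(ii) *Suppose that $b$ is optimal. If $\ell_n$ ranges over a segment parallel to a line of $D$, with $\ell_{-n}$ fixed, then the only minimizer of $b_n$ is the minimizer of $C$. In particular, $b_n$ increases along such a segment whenever $C$ does.*

*Proof.* (i) A minimizer $\ell_n$ of $b_n$ on $X_n$ exists. At any point of a polytope, the cone of feasible directions is generated by feasible directions parallel to edges. Along each generator $d$ we have $\partial_{n,d}b_n\ge0$, hence $\partial_dC\ge0$. So $\ell_n$ minimizes the strictly convex function $C$ on $X_n$. The equilibria are therefore the profiles satisfying the first-order conditions for $C$ on $\prod_nX_n$, which are the optima.

(ii) Take the segment as $X_n$ and give the other consumers singletons. The equilibria are then the minimizers of $b_n$. ∎

When daily energies are fixed, the best responses in (i) are those of daily proportional billing. The best response dynamic of [1] then produces the same iterates and needs the same information.

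### B. Fairness and externalities

Let $C^*$ be the optimal cost of a population and $C^*_{-n}$ the optimal cost without $n$. The externality of $n$ is $V_n=C^*-C^*_{-n}$, and her fair bill is $b_n^F=C^*V_n/\sum_mV_m$.

**Definition 3** ([3], [4]). *Fairness index.* The index of a mechanism on a population is
$$F=\sup_{\ell\text{ equilibrium}}\ \sum_n\left|\frac{b_n(\ell)}{C(L)}-\frac{V_n}{\sum_mV_m}\right|.$$

We study the unfairness that optimality makes unavoidable:
$$F_N^*=\inf_{b\text{ optimal}}\ \sup_{\text{populations}}F.$$
Put $\rho(L)=C(L)/\langle\nabla C(L),L\rangle$. This function is smooth and positive near $Z$.

**Lemma 2.** *For large $N$, at every optimal profile,*
$$b_n^F=\rho(L)\langle\nabla C(L),\ell_n\rangle+O(N^{-2}).\tag{1}$$
*In particular, $Nb_n^F$ is bounded below by a positive constant.*

*Proof.* Let $p=\nabla C(L)$. Keeping the other schedules unchanged gives
$$C^*_{-n}\le C(L-\ell_n)=C(L)-\langle p,\ell_n\rangle+O(N^{-2}).$$
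Each $\ell_m$ minimizes $\langle p,\cdot\rangle$ on $X_m$. Hence every feasible aggregate $L'$ of the other consumers satisfies
$$C(L')\ge C(L)+\langle p,L'-L\rangle\ge C(L)-\langle p,\ell_n\rangle.$$
Thus $V_n=\langle p,\ell_n\rangle+O(N^{-2})$, and (1) follows by normalizing. Finally, $\langle\nabla C(L),z\rangle$ has a positive minimum over $L,z\in Z$. ∎

## IV. Finitely Many Directions: No Tradeoff

### A. Result

**Theorem 1.** *Let $D$ be finite and $C$ admissible. For large $N$ there is a smooth, anonymous, optimal mechanism whose best responses minimize the system cost, and such that at every equilibrium of every population,*
$$b_n=b_n^F\,\bigl(1+O(1/N)\bigr)\quad\text{for all }n.\tag{2}$$
*Hence $F_N^*=O(1/N)$. If $\partial_dC$ vanishes at an interior point of $Z$ for some nonzero $d\in D$, then $F_N^*=\Theta(1/N)$.*

We charge each consumer a rescaled incremental cost and refund the small surplus. The refund must not disturb a consumer along a direction $d$ at any point where $\partial_dC=0$. The difficulty is to ensure this where many such ties meet.

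Let $\Delta$ contain one nonzero vector from each line of $D$, and put $g_d=\partial_dC$. Call a smooth function $c(L,\xi)$ *neutral* if, for each $d\in\Delta$, the derivative $\partial_dc$ is the product of $g_d(L)$ and a smooth function. These functions are a nonlinear analogue of the quasi-invariants of Chalykh and Veselov [15].

**Lemma 3.** *Let $f(L,\xi)$ be smooth near $Z\times\{0\}\subset\mathbb R^H\times\mathbb R^H$. There are an integer $M$ and neutral functions $c_\kappa$, indexed by multi-indices, such that near $Z\times\{0\}$,*
$$f(L,\xi)=\sum_{|\kappa|\le M}c_\kappa(L,\xi)\,L^\kappa.\tag{3}$$

The proof uses two classical facts.

- *Malgrange preparation theorem* [16, Ch. IV, §3]. Let $\mathcal E$ be the ring of smooth germs at a point, and $\Phi$ a finite list of germs vanishing there. If finitely many germs $f_i$ span the vector space $\mathcal E/(\Phi)$, then every germ has the form $\sum_iF_i(\Phi)f_i$ with $F_i$ smooth.
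- *Determinant trick* [17, Prop. 2.4]. If an endomorphism maps a finitely generated module $E$ into $\mathfrak aE$, where $\mathfrak a$ is an ideal, then it satisfies a monic equation whose other coefficients lie in $\mathfrak a$.

### B. Proof of Lemma 3

Fix $L_0\in Z$. Let $\mathcal E$ be the ring of smooth germs at $L_0$, and let $\Delta_0=\{d\in\Delta:g_d(L_0)=0\}$. For $B\subset\Delta_0$, let $I_B$ be the ideal generated by the $g_d$ with $d\in B$, and let
$$\mathcal K_B=\{c\in\mathcal E:\ \partial_dc\in g_d\,\mathcal E\text{ for all }d\in B\}.$$
By the chain rule, a smooth function of elements of $\mathcal K_B$ belongs to $\mathcal K_B$.

Let $y_B$ be the coordinates of the projection of $L-L_0$ on $B^\perp$. They belong to $\mathcal K_B$. Since the Hessian is positive definite, $y_B$ and the $g_d$, for $d$ in a basis of $\operatorname{span}B$, form local coordinates. In particular, $y_B$ and $I_B$ generate the maximal ideal.

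*Claim. For each $B\subset\Delta_0$ there is a finite list $\Psi_B$ of elements of $\mathcal K_B\cap I_B$ such that $I_B$ lies in the radical of $(\Psi_B)$.*

We first note a consequence. If the claim holds for $B$, the ideal generated by $\Phi_B=(y_B,\Psi_B)$ contains a power of the maximal ideal. So finitely many monomials span $\mathcal E/(\Phi_B)$. By the preparation theorem, $\mathcal E$ is a finitely generated module over the ring
$$\mathcal A_B=\{F(\Phi_B):F\text{ smooth}\}\subset\mathcal K_B.$$

We prove the claim by induction on $|B|$, taking the empty list for $B=\emptyset$. Call $S\subsetneq B$ a *flat* if $S=B\cap\operatorname{span}S$. Fix a flat $S$ and $d\in B\setminus S$.

In the local coordinates attached to $S$, write $g_d=\bar g+\eta$, where $\bar g$ is a function of $y_S$ and $\eta\in I_S$. By induction, some power $\eta^m$ lies in $(\Psi_S)$. Apply the determinant trick to multiplication by $\eta^m$ on the $\mathcal A_S$-module $\mathcal E$, with $\mathfrak a$ generated by $\Psi_S$. We obtain a monic polynomial $T$ with $T(\eta)=0$, whose other coefficients lie in $\mathcal A_S\cap I_S$. Put
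$$v_{S,d}=T(-\bar g)=T(\eta-g_d)-T(\eta).$$
This germ belongs to $\mathcal A_S$ and is divisible by $g_d$. Modulo $I_S$, it equals a power of $-g_d$.

Let $\Psi_B$ be the list of the germs
$$\psi_S=\prod_{d\in B\setminus S}v_{S,d}^2,$$
one for each flat $S$. Each $\psi_S$ lies in $\mathcal K_S$ and is divisible by $g_d^2$ for all $d\in B\setminus S$. It therefore lies in $\mathcal K_B\cap I_B$.

Let $\mathfrak p$ be a prime ideal containing $\Psi_B$, and let $S=\{d\in B:g_d\in\mathfrak p\}$. Suppose that $S\ne B$. Then $S$ is a flat, because $g_d$ is linear in $d$. Since $I_S\subset\mathfrak p$ and $\psi_S\in\mathfrak p$, a product of powers of the $g_d$ with $d\in B\setminus S$ lies in $\mathfrak p$. This contradicts primality. Hence every prime ideal containing $\Psi_B$ contains $I_B$, which proves the claim.

Now take $\Phi=\Phi_{\Delta_0}$. Its components are neutral near $L_0$, since $g_d$ is invertible there for $d\notin\Delta_0$. The preparation theorem, applied to $(\Phi(L),\xi)$ at $(L_0,0)$, gives (3) near that point.

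It remains to glue these expansions. The point $L_0$ is an isolated zero of $\Phi$, because a power of $|L-L_0|^2$ lies in $(\Phi)$. So a sufficiently narrow bump function of $|\Phi|^2$, restricted to a small ball and extended by zero, is smooth, neutral, nonnegative and positive at $L_0$. Finitely many such functions have a positive sum on $Z$. Dividing by this sum gives a neutral partition of unity near $Z$, which combines the local expansions into (3). ∎

### C. Proof of Theorem 1

*The mechanism.* For small $\xi$, define $G$ and $f$ by
$$G(L,\xi)=\rho(L-\xi)\bigl(C(L)-C(L-\xi)\bigr)=\rho(L)\langle\nabla C(L),\xi\rangle+f(L,\xi).$$
By the definition of $\rho$,
$$\sum_nG(L,\ell_n)=C(L)+\sum_mf(L,\ell_m).\tag{4}$$
Taylor's formula gives $f=\sum_{h,k}\xi^h\xi^kf_{hk}$ with $f_{hk}$ smooth. Applying Lemma 3 to each $f_{hk}$, we obtain (3) with
$$|c_\kappa|=O(|\xi|^2),\qquad|\partial_dc_\kappa|=O(|\xi|^2)\,|g_d(L)|\quad(d\in\Delta).\tag{5}$$

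Take $N>M+1$. Expand $L^\kappa=(\sum_i\ell_i)^\kappa$ into monomials in the individual loads. Each monomial involves at most $M$ consumers. For each $m$, divide every monomial equally among the consumers other than $m$ who do not appear in it. Let $U^\kappa_{nm}$ be the total received by $n$. It does not depend on $\ell_n$, and
$$\sum_{n\ne m}U^\kappa_{nm}=L^\kappa,\qquad0\le U^\kappa_{nm}\le\frac{L^\kappa}{N-M-1}.\tag{6}$$
The mechanism is
$$b_n(\ell)=G(L,\ell_n)-\sum_{m\ne n}\ \sum_{|\kappa|\le M}c_\kappa(L,\ell_m)\,U^\kappa_{nm}(\ell_{-n}).\tag{7}$$

*Properties.* The mechanism is smooth and anonymous, and it is budget balanced by (3), (4) and (6). When $n$ moves, $L-\ell_n$ stays fixed. So (5) and (6) give
$$\partial_{n,d}b_n=\bigl(\rho(L-\ell_n)+O(N^{-2})\bigr)\,g_d(L),$$
and Lemma 1(i) applies for large $N$. The same estimates give $b_n=\rho(L)\langle\nabla C(L),\ell_n\rangle+O(N^{-2})$. Lemma 2 now yields (2).

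*Lower bound.* Let $\partial_dC(L)=0$ with $L$ interior. Put $Q=\nabla^2C(L)$ and
$$\varphi(z)=\frac{\langle Qd,z\rangle^2}{2\langle Qd,d\rangle\,\langle\nabla C(L),z\rangle}.$$
Choose a small $w$ with $\varphi(L+w)\ne\varphi(L-w)$. If $\varphi(L)\ne0$, a multiple of $L$ works. Otherwise, take $w$ orthogonal to neither $Qd$ nor $\nabla C(L)$.

Give $\lfloor N/2\rfloor$ consumers the load $(L+w)/N$, as many the load $(L-w)/N$, and any remaining consumer the load $L/N$. Consider the two populations $X_n=\{\ell_n\}$ and $X_n'=\ell_n+[-\varepsilon,\varepsilon]\,d/N$, with $\varepsilon>0$ small and fixed. By Lemma 1(ii), $\ell$ is an equilibrium of both under any optimal mechanism, with the same bills.

The externalities in the two populations differ by
$$V_n'-V_n=C(L-\ell_n)-\min_{|s|\le\varepsilon(1-1/N)}C(L-\ell_n+sd)=\frac{\langle Qd,\ell_n\rangle^2}{2\langle Qd,d\rangle}+O(N^{-3}).$$
Hence $V_n'/V_n=1+\varphi(N\ell_n)/N+O(N^{-2})$. Each of the two large groups has a total fair share bounded away from zero, and the ratio of these shares changes by order $1/N$. The two vectors of fair shares are therefore at distance $\Omega(1/N)$ in the $1$-norm. So $F=\Omega(1/N)$ on one of the populations. ∎

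## V. A Continuum of Directions: Unavoidable Unfairness

### A. Rigidity: definition

An *exponential polynomial* is the real part of a finite sum $\sum_jq_j(L)e^{\langle\zeta_j,L\rangle}$, where the $q_j$ are complex polynomials and $\zeta_j\in\mathbb C^H$. The bracket is bilinear.

An *indifference curve* through $L$ is an analytic curve $\gamma$ in the interior of $Z$, with $\gamma(0)=L$ and $\gamma'(s)\in D\setminus\{0\}$ for all $s$, along which $C$ is constant.

**Definition 4.** *Rigid direction.* A vector $u$ is rigid at $L$ if every exponential polynomial $\Theta$ that vanishes on all indifference curves through $L$ satisfies $\partial_u\Theta(L)=0$.

### B. Properties of optimal mechanisms

**Theorem 2.** *Let $U$ be an open subset of the interior of $Z$. Let $u\in D$ satisfy $\partial_uC>0$ on $U$, and suppose that $u$ is rigid at a dense set of points of $U$. Then, for every $N$, every optimal mechanism satisfies*
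$$\sum_n\partial_{n,u}b_n=\partial_uC\tag{8}$$
*in the sense of distributions, on the interior profiles with $L\in U$. If $U$ contains the segment $z+[-\frac12,\frac12]u$, then*
$$F_N^*\ge\frac{\langle\nabla C(z),u\rangle}{4\langle\nabla C(z),z\rangle}-O(N^{-1/2}).\tag{9}$$
*Since $u$ can be rescaled, $\liminf_NF_N^*>0$ whenever $U$ is nonempty.*

Identity (8) is immediate for bills that depend on the total cost alone, as in Holmström's team model [18]. Here it holds although the provider observes every individual load. By comparison, in the mechanism (7), each single term on the left of (8) is close to $\rho\,\partial_uC$.

*Proof.* **Step 1: a consumer who moves the aggregate along an indifference curve keeps the same bill.** Let $\gamma$ be such a curve. Since $\langle\nabla C(\gamma),\gamma'\rangle=0$,
$$\bigl\langle\nabla C(\gamma(s)+\varepsilon\gamma'(0)),\gamma'(s)\bigr\rangle=\varepsilon\bigl\langle\nabla^2C(\gamma(s))\gamma'(0),\gamma'(s)\bigr\rangle+O(\varepsilon^2).$$
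For $s$ in a fixed small interval, this has the sign of $\varepsilon$ for all small $\varepsilon\ne0$.

Approximate the translated curve $\gamma+\varepsilon\gamma'(0)$ by Euler polygons, with steps along the vectors $\gamma'(s_i)\in D$. For a fine mesh, $C$ increases along every step if $\varepsilon>0$, and decreases along every step if $\varepsilon<0$. By Lemma 1(ii), so does $b_n$ when consumer $n$ alone makes these steps in the interior of $Z/N$.

Let the mesh tend to zero, and then let $\varepsilon$ tend to zero from either side. By continuity, $b_n$ is both nondecreasing and nonincreasing along $\gamma$ near $s=0$.

**Step 2: differential equations at a fixed aggregate.** Let $\mathcal F_L$ be the set of interior profiles with sum $L$, an open subset of an affine space. For $v\in\mathbb R^H$, let $A_nv$ be the change of profile that adds $v/N$ to every load and subtracts $v$ from $\ell_n$. It is parallel to $\mathcal F_L$.

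Let $\gamma$ be an indifference curve through $L$, and put $\delta(s)=\gamma(s)-L$. Start from $\ell\in\mathcal F_L$ and add $\delta(s)/N$ to every load. The bills at the new profile add up to $C(L)$. From there, consumer $n$ can move the aggregate back along $\gamma$ and reach $\ell+A_n\delta(s)$. By Step 1, her bill does not change.

So the functions $\tilde b_n=b_n-C(L)/N$ on $\mathcal F_L$ satisfy
$$\sum_n\tilde b_n\bigl(\ell+A_n\delta(s)\bigr)=0$$
for small $s$, locally uniformly in $\ell$. Define polynomials in $\xi\in\mathbb C^H$ and lists of commuting operators by
$$P_{\gamma,k}(\xi)=\frac{d^k}{ds^k}e^{\langle\xi,\delta(s)\rangle}\Big|_{s=0},\qquad\mathcal D_n=(\partial_{A_ne_1},\dots,\partial_{A_ne_H}).$$
Differentiating $k$ times at $s=0$, in the sense of distributions on $\mathcal F_L$, we get
$$\sum_nP_{\gamma,k}(\mathcal D_n)\,\tilde b_n=0\qquad(k\ge0).\tag{10}$$

**Step 3: elimination.** Suppose that $u$ is rigid at $L$. Let $R=\mathbb C[\xi_1,\dots,\xi_N]$, where each $\xi_n$ is a list of $H$ variables. Let $\mathcal M\subset R^N$ be the submodule generated by the rows $(P_{\gamma,k}(\xi_n))_n$, for all $\gamma$ and $k$. We claim that the row $r=(\langle u,\xi_n\rangle)_n$ belongs to $\mathcal M$.

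Suppose not. Choose a maximal ideal $\mathfrak m$ containing the annihilator of $r$ in $R^N/\mathcal M$. Krull's intersection theorem [17, Thm. 10.17] states that each element of $\bigcap_j\mathfrak m^j(R^N/\mathcal M)$ is annihilated by an element of $1+\mathfrak m$. Hence $r\notin\mathcal M+\mathfrak m^jR^N$ for some $j$. Take a $\mathbb C$-linear form $\lambda$ that vanishes on this submodule and has $\lambda(r)=1$.

By the Nullstellensatz, $\mathfrak m$ is the ideal of a point $(\zeta_1,\dots,\zeta_N)$. So $\lambda$ is a finite combination of derivatives at that point, and it extends to rows of entire functions. The formula
$$\Theta(L+w)=\operatorname{Re}\lambda\bigl((e^{\langle\xi_n,w\rangle})_n\bigr)$$
defines an exponential polynomial. All derivatives of $\Theta\circ\gamma$ at $0$ vanish, because $\lambda$ vanishes on the generators of $\mathcal M$. By analyticity, $\Theta$ vanishes on every indifference curve through $L$. But $\partial_u\Theta(L)=\operatorname{Re}\lambda(r)=1$, which contradicts rigidity.

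Thus $r$ is a finite $R$-linear combination of the generators. Substituting $\mathcal D_n$ for $\xi_n$ and using (10), we obtain
$$\sum_n\partial_{A_nu}b_n=0\quad\text{on }\mathcal F_L.\tag{11}$$

**Step 4: proof of (8).** Let $\phi$ be a test function on the interior profiles with $L\in U$. The function
$$L\mapsto\sum_n\int_{\mathcal F_L}b_n\,\partial_{A_nu}\phi$$
is continuous, and it vanishes on a dense subset of $U$ by (11). So it vanishes identically. Integrating in $L$ shows that $\sum_n\partial_{A_nu}b_n=0$ in all the variables together. Now $\partial_{A_nu}=\frac1N\sum_m\partial_{m,u}-\partial_{n,u}$ and $\sum_nb_n=C$, which gives (8).

**Step 5: proof of (9).** Draw $\sigma$ uniformly from $[-\frac12,\frac12]^N$, and consider the inflexible population $X_n=\{(z+\sigma_nu)/N\}$. Let $b_n^\pm$ be the bill of $n$ when $\sigma_n$ is replaced by $\pm\frac12$.

Integrate (8) over this cube of profiles. To justify this, mollify $b$ and pass to the uniform limit. We get
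$$\sum_n\mathbb E\,(b_n^+-b_n^-)=\frac1N\,\mathbb E\,\partial_uC(L)=O(1/N).$$
Lemma 1(ii) gives $b_n^-\le b_n\le b_n^+$, so $\sum_n\mathbb E|b_n-b_n^-|=O(1/N)$.

On the other hand, $\mathbb E|L-z|=O(N^{-1/2})$. By Lemma 2, the fair bill $b_n^F$ differs from
$$\frac{\rho(z)}N\langle\nabla C(z),z+\sigma_nu\rangle$$
by $O(N^{-3/2})$ in mean absolute value. The variable $b_n^-$ is independent of $\sigma_n$, and $\mathbb E|\sigma_n-a|\ge\frac14$ for every real $a$. Therefore
$$\mathbb E\sum_n|b_n-b_n^F|\ge\tfrac14\rho(z)\langle\nabla C(z),u\rangle-O(N^{-1/2}).$$
The left side is at most the worst index of $b$ times $\mathbb E\,C(L)=C(z)+O(N^{-1/2})$. None of the error terms depends on $b$, so (9) follows. ∎

On this random population, the index of the equal split tends to the constant in (9). Hence no optimal mechanism is asymptotically fairer there, on average, than a flat fee.

### C. Rigidity is generic

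**Theorem 3.** *Let $C$ be admissible and analytic. Let $d:(-1,1)\to D$ be analytic, and suppose that at an interior point $L_0$ of $Z$,*
$$\langle\nabla C(L_0),d(0)\rangle=0,\qquad\langle\nabla C(L_0),d'(0)\rangle\ne0.\tag{12}$$
*Suppose that $d^h(0)\ne0$ for a period $h$. Let $t_1,t_2,\dots$ be independent and uniform on $[-\varepsilon,\varepsilon]$, and put*
$$C_t(L)=C(L)+\psi_t(L^h),\qquad\psi_t(x)=\sum_{k\ge1}t_k\frac{x^k}{k!}.$$
*For every sufficiently small $\varepsilon>0$, the cost $C_t$ is admissible and almost surely has $\liminf_NF_N^*>0$.*

Condition (12) says that, at $L_0$, the private parameter decides whether shifting load is worthwhile.

*Proof.* Choose $u=\pm d(\theta_0)$ with $\partial_uC(L_0)>0$. The perturbation and its derivatives are $O(\varepsilon)$ on compact sets. So for small $\varepsilon$, the cost $C_t$ is admissible, and there is a fixed ball $U$ around $L_0$ on which $\partial_uC_t>0$. By the implicit function theorem, we may also assume that on $U$ the equation $\langle\nabla C_t(L),d(\theta)\rangle=0$ has an analytic solution $\theta(L)$, with $d^h(\theta(L))\ne0$.

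The integral curves of the field $d(\theta(L))$ are indifference curves. Along them,
$$\langle\nabla^2C_t\,d,d\rangle+\dot\theta\,\langle\nabla C_t,d'\rangle=0,$$
so $\dot\theta\ne0$. We parametrize them by $\theta$, so that $\gamma'(\theta)=a(\theta)d(\theta)$ with $a\ne0$.

By Thm. 2, it suffices to show that almost surely $u$ is rigid everywhere in $U$. Suppose that it is not rigid at $L$. Then an exponential polynomial $\Theta$ vanishes on the curve $\gamma$ through $L$ and has $\partial_u\Theta(L)\ne0$. Put
$$\Gamma_j(\theta)=\langle\nabla\Theta(\gamma(\theta)),d^{(j)}(\theta)\rangle.$$
We have $\Gamma_0\equiv0$. The analytic function $\theta\mapsto\langle\nabla\Theta(L),d(\theta)\rangle$ is nonzero at $\theta_0$, so its derivatives $\Gamma_j(\theta(L))$ at $\theta(L)$ are not all zero.

Hence there are $j$ and $\theta_1$ with $\Gamma_j\equiv0$ and $\Gamma_{j+1}(\theta_1)\ne0$. Differentiating $\Gamma_j$ gives $a\langle\nabla^2\Theta\,d,d^{(j)}\rangle+\Gamma_{j+1}=0$. Near $\theta_1$, the curve therefore solves the nonsingular equation
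$$\gamma'=-\frac{\langle\nabla\Theta(\gamma),d^{(j+1)}\rangle}{\langle\nabla^2\Theta(\gamma)\,d,d^{(j)}\rangle}\,d.\tag{13}$$
This equation does not involve $t$.

Fix $j$, the number of frequencies of $\Theta$ and a bound on its degrees. There are countably many choices. The coefficients and frequencies of $\Theta$, together with $\theta_1$ and $\gamma(\theta_1)$, form a parameter in some $\mathbb R^q$. We restrict it to the open set where $d^h(\theta_1)$ and both brackets in (13) are nonzero. The solution of (13) depends smoothly on this parameter.

The function $C(\gamma)+\psi_t(\gamma^h)$ is constant, and $(\gamma^h)'\ne0$. So the derivatives of $\psi_t$ of orders $1,\dots,q+1$ at $\gamma^h(\theta_1)$ are smooth functions of the parameter. Given $t_{q+2},t_{q+3},\dots$, these derivatives determine $t_1,\dots,t_{q+1}$ through a triangular linear system with unit diagonal.

Thus $(t_1,\dots,t_{q+1})$ lies in a smooth image of an open subset of $\mathbb R^q$, which is a null set. Fubini's theorem and a countable union finish the proof. ∎

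**Corollary 1.** *Let $D$ be semialgebraic, and suppose that each nonzero vector of $D$ has entries of both signs. The following are equivalent:*

(a) *$D$ is finite;*

(b) *$F_N^*=O(1/N)$ for every admissible cost;*

(c) *$F_N^*\to0$ for every analytic admissible cost of the form $\sum_hC_h(L^h)$.*

*Proof.* Thm. 1 shows that (a) implies (b), and (b) clearly implies (c).

A semialgebraic set is a finite union of analytic cells [19, §2.9]. So if $D$ is infinite, it contains an analytic arc $d$ of unit vectors with $d'(0)\ne0$. The positive vectors form a nonempty open subset of $d(0)^\perp$, and $d'(0)$ lies in $d(0)^\perp$. Hence some positive $p\in d(0)^\perp$ has $\langle p,d'(0)\rangle\ne0$.

For an interior point $L_0$ and small $\eta>0$, the cost $\langle p,L\rangle+\eta|L-L_0|^2$ is admissible and satisfies (12). Its perturbations in Thm. 3 are sums of analytic hourly costs, and almost all of them contradict (c). ∎

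## VI. Exponential-Algebraic Costs: Fairness Recovered

### A. Definition and result

**Definition 5.** *Exponential-algebraic cost.* The cost $C$ is exponential-algebraic at $L_0$ if there is a family of exponential polynomials $\Theta(\cdot\,;c)$ such that
$$\Theta(L;C(L))=0\ \text{ near }L_0,\qquad\nabla\Theta(L_0;C(L_0))\ne0.$$
The gradient is taken in the first argument. The family has a fixed number of terms of bounded degree, and its coefficients and frequencies are smooth in $c$ near $C(L_0)$.

Polynomial costs and sums of exponentials qualify, with $\Theta=C-c$.

**Theorem 4.** (a) *Let $C$ be admissible and exponential-algebraic at every point of $Z$. For large $N$ there is a smooth anonymous mechanism such that $\nabla_{\ell_n}b_n$ is everywhere a positive multiple of $\nabla C$, and (2) holds. Hence $F_N^*=O(1/N)$ for every $D$, including $D=\mathbb R^H$.*

(b) *Conversely, let $C$ be admissible and analytic, and let $D=\mathbb R^H$. If $\liminf_NF_N^*=0$, then $C$ is exponential-algebraic on a dense open subset of $Z$.*

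*Proof of (a).* Cover $Z$ by finitely many open sets, each carrying a family $\Theta$ with nonzero gradient, and take a smooth partition of unity near $Z$ with compact supports in these sets. We work in one set, with cutoff $\chi$. Differentiating $\Theta(L;C(L))=0$ gives
$$\nabla\Theta=\mu\nabla C,\qquad\mu(L)=-\partial_c\Theta(L;C(L))\ne0.$$

List the frequencies and their conjugates as $\zeta_1(c),\dots,\zeta_M(c)$, repeating each one more times than the degree bound. Let $T=(i_1,\dots,i_M)$ be an ordered list of distinct consumers. For $S\subset T$, put
$$\tau_S(\ell;c)=\Theta(L-\ell_S;c)\,\operatorname{Re}\exp\Bigl(-\sum_{j:\,i_j\notin S}\langle\zeta_j(c),\ell_{i_j}\rangle\Bigr).$$
For fixed $c$, this does not depend on the loads of the consumers in $S$.

The operator sending $\Theta$ to $e^{-\langle\zeta,v\rangle}\Theta-\Theta(\cdot-v)$ lowers the degree attached to the frequency $\zeta$, and raises no other degree. The product of these operators over the pairs $(\zeta_j,\ell_{i_j})$ therefore annihilates $\Theta$. Expanding it and taking real parts gives $\sum_{S\subset T}(-1)^{|S|}\tau_S=0$.

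For $n\in T$, define
$$f_n^T(\ell_{-n};c)=\sum_{S\subset T,\ S\ni n}\frac{(-1)^{|S|}}{|S|}\,\tau_S(\ell;c).$$
Then $\sum_{n\in T}f_n^T=-\tau_\emptyset$, which is zero at $c=C(L)$.

At $c=C(L)$, we have $\tau_S=-\mu\langle\nabla C,\ell_S\rangle+O(N^{-2})$ and $\partial_c\tau_S=-\mu+O(1/N)$. Moreover, for distinct $n,m\in T$,
$$\sum_{S\ni n}\frac{(-1)^{|S|+1}}{|S|}=\int_0^1(1-s)^{M-1}ds=\frac1M,$$
$$\sum_{S\ni n,m}\frac{(-1)^{|S|+1}}{|S|}=-\int_0^1s(1-s)^{M-2}ds=-\frac1{M(M-1)}.$$
It follows that
$$f_n^T=\frac\mu M\Bigl\langle\nabla C,\ \ell_n-\frac{\ell_{T\setminus n}}{M-1}\Bigr\rangle+O(N^{-2}),\qquad\partial_cf_n^T=\frac\mu M+O(1/N).\tag{14}$$

Let $w=M\chi\rho/\mu$, extended by zero. Let $R_n$ be the average, over the lists $T$ containing $n$, of
$$w(L-\ell_T)\,f_n^T(\ell_{-n};C(L)).$$
This is well defined and smooth for large $N$. Each list contributes a zero sum, so $\sum_nR_n=0$.

Let $b_n$ be $C/N$ plus the sum of the terms $R_n$ over the cover. The factor $w(L-\ell_T)$ does not depend on $\ell_n$. Hence (14) shows that $\nabla_{\ell_n}b_n$ equals $\nabla C$ times a scalar $\rho(L)+O(1/N)$. It also gives
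$$b_n=\frac CN+\rho\Bigl\langle\nabla C,\ \ell_n-\frac{L-\ell_n}{N-1}\Bigr\rangle+O(N^{-2})=\rho\langle\nabla C,\ell_n\rangle+O(N^{-2}).$$
Lemmas 1 and 2 conclude.

*Proof of (b).* By Thm. 2, every ball in the interior of $Z$ contains an open set in which $e_1$ is nowhere rigid. Since $\partial_{e_1}C>0$, the level sets of $C$ in a smaller open set are analytic graphs $\Lambda(w,c)$. Here $w$ ranges over a closed ball of $\mathbb R^{H-1}$ centred at $0$, and the level $c$ ranges over an open interval.

The curves $s\mapsto\Lambda(sw,c)$, for $w\ne0$, are indifference curves. So for each $c$, some exponential polynomial $\Theta$ satisfies
$$\int\Theta(\Lambda(w,c))^2\,dw=0,\qquad\partial_{e_1}\Theta(\Lambda(0,c))\ne0.$$

Fix the number of frequencies and the degree bound. The pairs formed by $c$ and the parameters of such a $\Theta$ make up an open subset of a real analytic set. Such a set is a countable union of connected analytic manifolds [20].

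Letting the number of frequencies and the degree bound vary, we obtain countably many manifolds whose projections cover an interval of values of $c$. On one of them, $c$ has a nonzero differential at some point. A smooth local section then provides the family of Definition 5.

Every ball thus contains an exponential-algebraic point. The set of these points is open by definition. ∎

### B. Example: power costs

Consider the cost of the flexible load above a nonflexible load $\beta_h>0$:
$$C(L)=\sum_ha_h\bigl[(\beta_h+L^h)^\alpha-\beta_h^\alpha\bigr],\qquad a_h>0,\ \alpha>1.$$

**Corollary 2.** *Suppose that $D\supset D_J$ and that $\partial_{e_2}C/\partial_{e_1}C\in J$ at some interior point of $Z$. This holds for some $J$ when $D=\mathbb R^H$. If $\alpha$ is rational, then $F_N^*=O(1/N)$. If $\alpha$ is irrational, then $\liminf_NF_N^*>0$.*

*Proof.* Let $\alpha=p/q$, and put $c'=c+\sum_ha_h\beta_h^\alpha$. Define
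$$\Theta(L;c)=\prod_\omega\Bigl(\sum_h\omega_ha_h(\beta_h+L^h)^\alpha-c'\Bigr),$$
where $\omega$ ranges over the $H$-tuples of $q$-th roots of unity. By symmetry, this is a real polynomial in $c$ and the quantities $(\beta_h+L^h)^p$.

At $c=C(L)$, the factor with $\omega=(1,\dots,1)$ vanishes and has gradient $\nabla C\ne0$. Every other factor has a negative real part. So Thm. 4(a) applies.

Now let $\alpha$ be irrational, and put $X=\beta_1+L^1$ and $Y=\beta_2+L^2$. Fix the other coordinates. Near the given point, the curves $a_1X^\alpha+a_2Y^\alpha=k$ are indifference curves. An exponential polynomial $\Theta$ that vanishes on a piece of one vanishes on its whole arc $X,Y>0$, by analyticity.

Near $X=0$, this arc is $Y=\phi(X^\alpha)$, with $\phi$ analytic and $\phi'(0)\ne0$. Expand $\Theta(X,\phi(T))=\sum_{i,j}c_{ij}X^iT^j$ near the origin. Then $\sum_{i,j}c_{ij}X^{i+j\alpha}=0$ for small $X>0$.

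The exponents $i+j\alpha$ are distinct and tend to infinity, so a nonzero term of least exponent could not cancel. Hence all $c_{ij}$ vanish, and $\Theta$ vanishes on the whole plane. Every vector in $\operatorname{span}(e_1,e_2)$ is therefore rigid near the given point. Apply Thm. 2 to $u=\theta e_1-e_2$, where $\theta\in J$ exceeds $\partial_{e_2}C/\partial_{e_1}C$ at that point. ∎

## VII. Conclusion

For the appliances of [1], [4], and for every known linear appliance model, exact optimality and exact budget balance are compatible with bills that become individually fair in a large population of comparable consumers. A private loss rate can destroy this compatibility. In that case, the quadratic costs common in the literature are exceptional, and conclusions drawn from them do not carry over to nearby costs.

The results have three limits. The population size needed in Thm. 1 is not explicit, so we claim nothing for small populations such as the 30 households of [4]. The two conditions in Thm. 4 differ by a nowhere dense set of loads. Finally, the impossibility concerns exact optimality only. The bills $\rho(L)\langle\nabla C(L),\ell_n\rangle$ have gradient $\rho\nabla C+O(1/N)$ in the consumer's own load, so by convexity any of their equilibria is within $O(1/N)$ of the optimal cost. The smallest loss of efficiency that restores fairness in the rigid case remains to be determined.
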